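# Masked Clusters and the Error Rates of Two-Sample TopoTests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample TopoTest of Dłotko, Hellmer, Stettner and Topolnicki compares two Euler characteristic curves and calibrates their distance by permutations. We determine the exact order of the logarithm of its type II error $\beta$. We assume a fixed range of rescaled radii, sample sizes comparable to $n$, and bounded, compactly supported densities that have different limiting curves and are bounded below on a common ball. For Čech or Alpha complexes, $-\log\beta$ has order $n$ if $d\le2$, but only $n^{1/\lceil d/2\rceil}\log n$ if $d\ge3$. For Vietoris–Rips complexes it has order $\log n\,\log\log n$ for every $d\ge2$. No threshold computed from the pooled sample does better, if it is valid for all bounded null densities. We also show that, for $d\ge3$ and unequal sample sizes, the test can declare a distribution different from its own translate with probability tending to one.

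## 1 Introduction

In the two-sample problem one observes independent samples $X$ and $Y$ from distributions $F$ and $G$ on $\mathbb R^d$ and asks whether the distributions agree. The TopoTests of [1] reduce each sample to its Euler characteristic curve (ECC). This curve is invariant under isometries, so the null hypothesis in [1] is *Euler equivalence*, which holds in particular when $G$ is a translate of $F$.

Two guarantees are announced in [1] for arbitrary dimension: control of the type I error, and exponential decay of the type II error. The arguments there concern the one-sample test, while the two-sample test is supported by simulations. We determine how far these guarantees extend to the two-sample test. For Alpha complexes, both fail in every dimension $d\ge3$.

The obstruction to exponential decay is a small configuration of points which we call a *masked cluster*. Its ECC is negligible at every radius, so it hardly affects the observed statistic. After a random split into two parts, however, one part has a very large Euler characteristic at some radius. A single such cluster therefore raises the permutation threshold above the signal.

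Section 2 defines the test and bounds the deviations of one curve. Section 3 constructs masked clusters. Sections 4 and 5 treat the errors of type II and type I, and Section 6 discusses the scope of the results.

### 1.1 Background

**Tools from computational topology.** For a finite nonempty set $\sigma\subset\mathbb R^d$, let $\rho(\sigma)$ be the radius of its smallest enclosing ball (the *Čech case*) or half its diameter (the *Rips case*). Put
$$\chi_r(A)=\sum_{\emptyset\ne\sigma\subseteq A,\ \rho(\sigma)\le r}(-1)^{|\sigma|-1},\qquad q=\lceil d/2\rceil .$$
The two cases coincide for $d=1$. The Čech complex has the homotopy type of the Alpha complex, a subcomplex of the Delaunay triangulation. Hence, for $A$ in general position, the Upper Bound Theorem gives (see [7])
$$|\chi_r(A)|\le C_d|A|^q\qquad\text{in the Čech case.}\tag{1}$$

**Topology of random geometric complexes.** Fix $T>0$ and let $\|\cdot\|$ be the supremum norm on $[0,T]$. The normalized ECC of a sample $A$ is
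$$c_A(r)=|A|^{-1}\chi_r\big(|A|^{1/d}A\big).$$
Let $D_j=\{y\in(\mathbb R^d)^{j-1}:\rho(\{0,y_2,\dots,y_j\})\le1\}$, and let $V_j$ be its volume, with $V_1=1$. Then $0<V_j\le C^j$. The limiting curve of a bounded density $h$ is
$$\bar\chi_h(r)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,V_j\,r^{d(j-1)}\int h^j .\tag{2}$$
This is an entire function of $r$. So $\|\bar\chi_f-\bar\chi_g\|>0$ exactly when $\int f^j\ne\int g^j$ for some $j$.

Positive constants $c,C$ may change from line to line and never depend on the sample sizes.

### 1.2 Previous Work

The limiting ECC was studied by Bobrowski and Mukherjee [3], and the densities that share it are described in [8, 13]. Krebs, Roycraft and Polonik [12] proved a functional central limit theorem for both complexes. Yogeshwaran, Subag and Adler [14] obtained stretched-exponential concentration for Čech Betti numbers by setting crowded cells aside, and we use that idea too. These works do not give the probability that a permutation test misses a fixed alternative.

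Edelsbrunner and Pach [7] showed that the exponent $q$ is attained by Čech Betti numbers. Our Čech cluster is a version of their multipartite construction, with a polynomial tolerance to perturbations and an added masking point. Matchings between two small cliques appear in Goff's work on extremal Rips complexes [10]. We need an exponentially large Euler characteristic that also survives random deletion of points. For this we add redundancy at many levels, in the spirit of concatenated codes [9].

Permutation tests are known to lose validity when the null hypothesis is larger than $F=G$; see Chung and Romano [4]. In our example the cause is a boundary bias of the ECC.

### 1.3 Our Contributions

Under Assumption 1 below, Theorem 4.1 gives the following orders of $-\log\beta$, for any number of permutations.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Čech or Alpha | $n$ | $n$ | $n^{1/\lceil d/2\rceil}\log n$ |
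| Vietoris–Rips | $n$ | $\log n\,\log\log n$ | $\log n\,\log\log n$ |

We write $v_n$ for the relevant entry and speak of the *linear case* when $v_n=n$.

Theorem 4.2 extends the lower bound on $\beta$ to every threshold that depends on the pooled sample and is valid for all bounded null densities. Corollary 4.3 recovers exponential decay by trimming the statistic, at a level that depends on the densities. Theorem 5.1 gives the example with type I error tending to one.

## 2 Method

### 2.1 Two-sample test

Let $X$ consist of $m$ independent points with density $f$, and let $Y$ be an independent sample of $n$ points with density $g$. The statistic of [1, Section 2.2] is
$$\Delta=\|c_X-c_Y\|.$$
Split $Z=X\cup Y$ uniformly at random into sets $X^*,Y^*$ of sizes $m,n$, and put $\Delta^*=\|c_{X^*}-c_{Y^*}\|$. Thus every sample, original or permuted, is rescaled according to its own size.

Let $p$ be the fraction of $K$ independent splits for which $\Delta^*\ge\Delta$. For $K=\infty$, let $p$ be the conditional probability of this event given $X$ and $Y$. The test rejects if $p<\alpha$, where $\alpha\in(0,1)$ is fixed. Its type II error is $\beta=\mathbb P(p\ge\alpha)$.

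Algorithm 2 of [1] counts only strict exceedances. This difference matters below only for the lower bound in the linear case.

**Assumption 1.** The densities $f,g$ are bounded and compactly supported, and both are bounded away from zero on a common ball $O$. Moreover,
$$\delta:=\|\bar\chi_f-\bar\chi_g\|>0,$$
and $n\le m\le\kappa n$ for a fixed $\kappa\ge1$.

### 2.2 Deviations of a single curve

**Lemma 2.1.** *Let $f,g$ be bounded, compactly supported densities. Let $A$ consist of $a$ independent points, of which a fraction $\theta$ have density $f$ and the rest have density $g$. Put $h=\theta f+(1-\theta)g$. For every $\varepsilon>0$ there is $c>0$ such that, for large $a$ and all $\theta$,*
$$\mathbb P\big(\|c_A-\bar\chi_h\|\ge\varepsilon\big)\le e^{-cv_a}.$$
*In the Čech case with $d\ge3$ one can take $c=c_d\,\varepsilon^{1/q}$.*

*Proof.* Rescale the sample by $a^{1/d}$.

*The mean.* For $j$ points with original densities $h_1,\dots,h_j\in\{f,g\}$,
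$$\mathbb P(\rho\le r)=\Big(\frac{r^d}{a}\Big)^{j-1}\int_{D_j}\int h_1(x)\prod_{i=2}^j h_i(x+ra^{-1/d}y_i)\,dx\,dy .\tag{3}$$
By continuity of translations in $L^1$, the inner integral tends to $\int\prod_i h_i$, uniformly in $y\in D_j$ and $r\le T$. Sum over subsets and divide by $a$. The $j$-th term is at most $C^j/j!$, so $\|\mathbb Ec_A-\bar\chi_h\|\to0$ uniformly in $\theta$.

Homogeneity of $\rho$ also gives
$$\mathbb P(r<\rho\le r')\le (C/a)^{j-1}V_j\big(r'^{\,d(j-1)}-r^{d(j-1)}\big).$$
Hence the expected number of simplices entering during $(r,r']\subseteq[0,T]$ is at most $Ca(r'-r)$.

*Localization.* Tile space by half-open cubes $Q$ of side $2T$, and order them. Let $Q^+$ be the block of $3^d$ cubes around $Q$, and let $N_Q$ be the number of sample points in $Q^+$. Only $O(a)$ blocks meet the rescaled supports.

Assign each simplex to the first cube it meets. For $r\le T$, let $\xi_Q(r)$ be the contribution to $\chi_r$ of the simplices assigned to $Q$. It equals $\chi_r(A_Q)-\chi_r(A_Q\setminus Q)$, where $A_Q$ consists of the points in those cubes of $Q^+$ that do not precede $Q$. So $|\xi_Q(r)|\le s(N_Q)$, where $s(j)=2C_dj^q$ in the Čech case, by (1), and $s(j)=2^j$ in the Rips case with $d\ge2$. Define
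$$\chi_r^L=\sum_Q\xi_Q(r)\mathbf 1_{\{N_Q\le L\}},\qquad R_L=\sum_Qs(N_Q)\mathbf 1_{\{N_Q>L\}}.\tag{4}$$
Then $|\chi_r-\chi_r^L|\le R_L$. We have $\mathbb P(N_Q\ge j)\le(e\mu/j)^j$ for a constant $\mu$. We can therefore fix $L$ so that $\mathbb ER_L\le\varepsilon a/16$.

The function $\chi_r^L$ is a count of even-dimensional simplices minus a count of odd-dimensional ones. Each count is nondecreasing in $r$, has a $Ca$-Lipschitz mean, and changes by at most $2\cdot3^d2^L$ when one point moves. McDiarmid's inequality on a fixed finite grid of radii gives
$$\mathbb P\big(\|\chi^L/a-\bar\chi_h\|\ge\varepsilon/2\big)\le e^{-ca}.\tag{5}$$

*Crowded blocks.* It remains to bound $\mathbb P(R_L\ge\varepsilon a/2)$. On an independent event of probability at least $1/2$, the original sample is contained in a Poisson process of intensity $2a(f+g)$. Since $R_L$ is increasing in the point set, we may use this process at the cost of a factor 2. Enlarge $\mu$ and $L$ accordingly. The variables $N_Q$ now fall into $3^d$ classes, each consisting of independent variables.

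In the linear case, $\mathbb E\exp(N_Q\mathbf 1_{\{N_Q>L\}})\to1$ uniformly as $L\to\infty$. For large $L$, Chernoff's bound in each class gives $e^{-ca}$.

Otherwise put $\ell=a^{1/(8q)}$ in the Čech case and $\ell=\frac18\log_2a$ in the Rips case. The terms of $R_L$ with $N_Q\le\ell$ are $O(a^{1/8})$. By Hoeffding's inequality their sum exceeds $\varepsilon a/4$ with probability at most $e^{-ca^{3/4}}$, which is negligible.

In the Rips case, the probability that any other term is present is at most
$$Ca(e\mu/\ell)^\ell\le e^{-c\log a\log\log a}.$$

In the Čech case, the other terms can sum to $\varepsilon a/4$ only if $\sum_Q N_Q\mathbf 1_{\{N_Q>\ell\}}\ge c_d(\varepsilon a)^{1/q}$. For $t=\frac12\log\ell$,
$$\mathbb E\exp\big(tN_Q\mathbf 1_{\{N_Q>\ell\}}\big)\le1+\sum_{j>\ell}\big(e\mu/\sqrt\ell\big)^j\le1+\frac1a .$$
Chernoff's bound in each class gives $C\exp(-c_d(\varepsilon a)^{1/q}\log a)$, as required. ∎

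## 3 Constructions

**Definition 3.1.** A *masked cluster* of size $N$ and precision $\zeta$ consists of a radius $r_0\in[1,2]$ and disjoint balls $B_0,\dots,B_N$ of radius $\zeta$, all lying within distance 2 of the origin. We call the balls *sites*, and $B_0$ the *mask*. For a finite subset $A$ of their union, let $S(A)$ be the set of indices of occupied sites, and let $k(A)$ be the largest number of points in one site. We require:

- **(M1)** $|\chi_r(A)|\le(N+2)8^{k(A)}$ whenever $0\in S(A)$ or $r\notin[1/10,2]$.
- **(M2)** If $0\notin S(A)$, then $1-\chi_{r_0}(A)$ depends only on $S=S(A)$. We denote it by $e(S)$.

A *$\theta$-random subset* contains each element independently with probability $\theta$. We want $|e(S)|$ to be large for a $\theta$-random $S\subseteq\{1,\dots,N\}$, while keeping $N\log(1/\zeta)$ small.

### 3.1 Čech complexes

**Lemma 3.2.** *Let $d\ge3$. For every large integer $u$ there is a Čech masked cluster with $N=qu$ and $\zeta=u^{-7}$, whose sites other than the mask form $q$ groups of size $u$. If $S$ contains $n_i\ge1$ sites of the $i$-th group for every $i$, then*
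$$e(S)=(-1)^q(n_1\cdots n_q-1).$$

*Proof.* Let $w_1,\dots,w_q$ be the unit vertices of a regular simplex centred at $0$ in $\mathbb R^{q-1}$. Since $2q-1\le d$, we can choose orthonormal vectors $b_1,\dots,b_q$ perpendicular to this subspace. Define the arcs
$$P_i(t)=\Big(1-\frac{q-1}{2q}t^2\Big)w_i+tb_i .$$
Put $\varepsilon=u^{-3}$. Centre the mask at $0$ and the other sites at $P_i(j\varepsilon)$, $1\le j\le u$. All parameters $t$ are at most $u^{-2}$. So fourth-order terms in $t$, and displacements by $\zeta$, are both $o(\varepsilon^2)$.

*Property (M2).* Take one point $P_i(t_i)$ on each arc. For $x=y+q^{-1}\sum_jt_jb_j$, with $y\in\mathbb R^{q-1}$ and $|y|=O(u^{-4})$,
$$|P_i(t_i)-x|^2=1-2\langle y,w_i\rangle-\frac{t_i^2}{q}+\frac1{q^2}\sum_jt_j^2+o(\varepsilon^2).$$
The numbers $-t_i^2/q+q^{-2}\sum_jt_j^2$ sum to zero over $i$, so such a $y$ can cancel all of them. These $q$ points therefore have $\rho^2\le1+o(\varepsilon^2)$.

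Next add a second point $P_1(t_1')$. For any probability weights $\lambda_z$ on a set of points,
$$\rho^2\ge\sum_z\lambda_z|z|^2-\Big|\sum_z\lambda_zz\Big|^2 .$$
Give weight $1/(2q)$ to each of the two points on the first arc and $1/q$ to each of the others. Since $|P_i(t)|^2=1+t^2/q+O(t^4)$, we obtain
$$\rho^2\ge1+\frac{(t_1-t_1')^2}{4q^2}-o(\varepsilon^2).$$
The same holds for any other arc. Finally, a set that avoids the mask and one of the arcs has $\rho\le1-c$.

Take $r_0^2=1+\varepsilon^2/(8q^2)$. A set avoiding the mask is then a simplex at radius $r_0$ exactly when it misses an arc or meets exactly one site on each arc. Sum $(-1)^{|\sigma|}$ over these sets, including the empty set. The sum over the nonempty subsets of an occupied site is $-1$, which gives (M2). When all $n_i\ge1$, the two types of sets contribute $-(-1)^q$ and $\prod_i(-n_i)$ respectively.

*Property (M1).* Group the subsets of $A$ by their smallest enclosing ball, as in [2]. If a point of $A$ lies in the interior of that ball, adding or removing it cancels the group in pairs. So it suffices to count the sets $\sigma$ whose smallest enclosing ball has no point of $A$ in its interior.

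The centroid of $j\ge2$ of the vectors $w_i$ has squared norm $\frac{q-j}{j(q-1)}<\frac12$. It is the centre of their smallest enclosing ball, whose squared radius is one minus this number. That ball therefore contains $0$ in its interior. By continuity, for large $u$, the smallest enclosing ball of any set meeting two arcs contains the mask in its interior.

If the mask is occupied, the sets to be counted thus meet at most one arc. The same is true if $r<1/10$. The ball of such a set has radius at most $1/2+o(1)$. If $x$ is its centre and the set meets arc $i$, then along this arc
$$\frac{d^2}{dt^2}|P_i(t)-x|^2\ge2-2|P_i(t)-x|\ge\frac12 .$$
Hence any site strictly between two sites met by $\sigma$ lies in the interior of the ball. So $\sigma$ is contained in the mask together with at most two consecutive occupied sites of one arc. There are at most $(N+1)8^{k(A)}$ such sets. For $r>2$ the complex is a full simplex. ∎

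### 3.2 Vietoris–Rips complexes

Joins multiply reduced Euler characteristics, so a join of many small complexes can have an exponentially large one. Random deletion is likely to make some factor zero, which destroys the product. We therefore insert a small random additive term after every join.

A *pattern* is a bipartite graph with specified left and right vertices. Call a set of vertices *complete* if each of its left vertices is adjacent to each of its right vertices. For a set $S$ of vertices, put
$$e(S)=\sum_{\sigma\subseteq S\text{ complete}}(-1)^{|\sigma|},$$
including $\sigma=\emptyset$. Lemma 3.4 will identify this with the function in (M2).

Let $M_u$ be a perfect matching with $u$ edges. Let $P\sqcup P'$ be the disjoint union of two patterns. Let $P*P'$ be obtained from it by adding all left–right edges between $P$ and $P'$. Then
$$e_{P*P'}(S)=e_P(S\cap P)\,e_{P'}(S\cap P'),\qquad \big|e_{P\sqcup M_u}(S)-e_P(S\cap P)-J\big|\le2,\tag{6}$$
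where $J$ is the number of edges of $M_u$ inside $S$. The first identity is immediate. For the second, the only new complete sets meeting both sides are these $J$ edges. In any pattern, the sets that miss a side contribute $-1$, $0$ or $1$ in total.

For positive integers $b$ and $U$, define
$$P_0=M_U,\qquad P_i=(P_{i-1}*P_{i-1})\sqcup M_{u_i},\qquad u_i=(b+i)^3 .$$
The pattern $P_H$ has between $2^H$ and $C2^H$ vertices, because $\sum_i2^{-i}u_i<\infty$.

**Lemma 3.3.** *For all $\theta_0\in(0,1/2]$ and $\eta>0$ there are $b,U$ with the following property. For every $H$ and every $\theta\in[\theta_0,1-\theta_0]$, a $\theta$-random subset $S$ of $P_H$ satisfies $|e(S)|\ge\exp(2^H)$ with probability at least $1-\eta$.*

*Proof.* The copies of the $P_i$ inside $P_H$ form a binary tree with $2^H$ leaves. The *value* of a node is $e$ of the part of $S$ in that copy.

At level $i\ge1$, the variable $J$ in (6) is $\mathrm{Bin}(u_i,\theta^2)$ and is independent of the two children. Its largest point mass is $O(u_i^{-1/2})$. So the value at this level is zero with probability $O((b+i)^{-3/2})$. At a leaf, the value differs by at most one from a $\mathrm{Bin}(U,\theta^2)$ variable.

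Call a leaf *sound* if its value is at least $\sqrt U$ and both children of each of its ancestors have nonzero values. For $b$ and $U$ large, each leaf is sound with probability at least $1-\eta/2$, uniformly in $H$. By Markov's inequality, at least half the leaves are sound with probability at least $1-\eta$.

For a node with value $e$, put $\Lambda=\log\max(1,|e|)$. If a node at level $i$ has children with nonzero values $e_1,e_2$, then (6) gives $|e_1e_2|\le|e|+u_i+2$. Therefore
$$\Lambda\ge\Lambda_1+\Lambda_2-\log(u_i+3).$$
If a child has value zero, there are no sound leaves below the node, and we use $\Lambda\ge0$. By induction, $\Lambda$ is at least $\frac12\log U$ times the number of sound leaves in the subtree, minus the sum of $\log(u_i+3)$ over its internal nodes. When half the leaves are sound, the root thus satisfies
$$\Lambda\ge2^H\Big(\tfrac14\log U-\sum_{i\ge1}2^{-i}\log(u_i+3)\Big).$$
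With $b$ fixed, choose $U$ so large that the bracket is at least 1. ∎

**Lemma 3.4.** *Let $d\ge2$ and fix $b,U$. For large $H$ there is a Rips masked cluster whose sites other than the mask correspond to the $N$ vertices of $P_H$. Its function $e$ is that of $P_H$, and its precision satisfies $N^{-C}\le\zeta\le N^{-1}$.*

*Proof.* A *representation with margin $\gamma$* assigns a pair $(x,s)\in[-1,1]^2$ to each left vertex and a pair $(y,t)\in[-1,1]^2$ to each right vertex. We require that
$$E=s+t-xy$$
is at most $-\gamma$ on edges and at least $\gamma$ on non-edges. We also require the numbers $x$ to be $\gamma$-separated, and likewise the numbers $y$.

The matching $M_u$ has margin $1/(4u^2)$. Indeed, take $x_j=y_j=j/u$, $s_j=x_j^2/2-1/(4u^2)$ and $t_j=y_j^2/2$.

To combine two represented patterns, label them $+1$ and $-1$. Put $\varsigma=1$ for $\sqcup$ and $\varsigma=-1$ for $*$. For a left vertex of pattern $k$ and a right vertex of pattern $l$, set
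$$x'=\frac k2+\frac x{10},\qquad s'=\frac\varsigma8+\frac{\varsigma kx}{20}+\frac s{100},\qquad y'=\frac{\varsigma l}2+\frac y{10},\qquad t'=\frac\varsigma8+\frac{ly}{20}+\frac t{100}.$$
Then
$$E'=\frac{\varsigma(1-kl)}4+\frac{(k-l)(\varsigma x-y)}{20}+\frac{s+t-xy}{100}.$$
This equals $E/100$ if $k=l$, and is within $0.23$ of $\varsigma/2$ otherwise. Each operation therefore divides the smaller margin by at most 100. So $P_H$ has margin at least $c\,10^{-4H}u_H^{-2}$, and we may take $\gamma=N^{-C}$ with $C\ge1$.

In a coordinate plane, centre the mask at $0$, and centre the left and right sites at
$$\Big(\gamma^2x,\ -1-\tfrac14\gamma^4(2s-x^2)\Big),\qquad \Big(\gamma^2y,\ 1+\tfrac14\gamma^4(2t-y^2)\Big).$$
Take $\zeta=\gamma^6$. The squared distance between points of a left and a right site is $4+2\gamma^4E+O(\gamma^6)$. At $r_0=1$, a set avoiding the mask is therefore a simplex exactly when the sites it meets form a complete set. The sum of $(-1)^{|\sigma|}$ over the nonempty subsets of an occupied site is $-1$. This proves (M2), with the stated function $e$.

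For (M1), distinguish three ranges of radii.

- Let $r<1/10$. No edge joins two of the three parts: left side, right side and mask. Within a side, the sites have horizontal gaps at least $\gamma^3$ and other offsets $O(\gamma^4)$. Group its simplices by their two extreme sites. If an occupied site lies strictly between these, adding or removing a fixed point of it preserves the diameter, and the group cancels. Thus $|\chi_r(A)|\le N4^{k(A)}+2^{k(A)}$.
- Let $1/10\le r<3/5$. The three parts are cliques, and no edge joins the two sides. Fix the intersection of a simplex with the mask. Its remaining vertices range over the faces of two disjoint simplices, so their alternating sum, including the empty set, has modulus at most one. Thus $|\chi_r(A)|\le2^{k(A)}+1$.
- Let $r\ge3/5$. If the mask is occupied, the complex is a cone. If $r>2$, it is a full simplex. ∎

### 3.3 Summary of the constructions

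**Proposition 3.5.** *Outside the linear case, fix $\theta_0\in(0,1/2]$ and $\eta,D>0$. For large $n$ there is a masked cluster with*
$$N=O(\sqrt n),\qquad \zeta\to0,\qquad N\log(1/\zeta)\le Cv_n,$$
*such that $\mathbb P(|e(S)|\ge Dn)\ge1-\eta$ for $\theta$-random $S$ and every $\theta\in[\theta_0,1-\theta_0]$. In the Čech case one can take $C=C(d,\theta_0)D^{1/q}$.*

*Proof.* In Lemma 3.2 take $u=\lceil2\theta_0^{-1}(2Dn)^{1/q}\rceil$. With probability tending to one, all $n_i$ are at least $\theta_0u/2$. In Lemmas 3.3 and 3.4 take the least $H$ with $2^H\ge\log(Dn)$. Then $N=O(\log n)$ and $\log(1/\zeta)=O(\log\log n)$. ∎

## 4 Power of the two-sample test

### 4.1 Permutation calibration

**Theorem 4.1.** *Under Assumption 1 there are $c,C>0$ such that, for large $n$ and every $K\in\{1,2,\dots,\infty\}$,*
$$e^{-Cv_n}\le\beta\le e^{-cv_n}.$$
*In the Čech case with $d\ge3$, more precisely,*
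$$c'(\delta n)^{1/q}\log n\le-\log\beta\le C'(\delta n)^{1/q}\log n$$
*for large $n$, where $c',C'>0$ depend only on $d$ and $\kappa$.*

*Proof.* Put $\theta=m/(m+n)$ and $h=\theta f+(1-\theta)g$.

*Upper bound on $\beta$.* By Markov's inequality,
$$\beta\le\mathbb P(\Delta\le\delta/2)+\alpha^{-1}\mathbb P(\Delta^*\ge\delta/2).\tag{7}$$
The first event requires $c_X$ or $c_Y$ to be at least $\delta/4$ away from its limit. Lemma 2.1 bounds its probability.

For the second event, condition on the split of the indices. Each permuted sample then consists of independent points with densities $f$ and $g$. By Hoeffding's inequality for sampling without replacement [11], its proportion of $f$-points is within any fixed distance of $\theta$, except with probability $e^{-cn}$. By (2), its limiting curve is then within $\delta/8$ of $\bar\chi_h$. Lemma 2.1 with $\varepsilon=\delta/8$ completes the bound.

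*Lower bound in the linear case.* The joint density of the observations is at least $c^{m+n}$ times the density of $m+n$ uniform points in $O$. Under the latter law, the observed and permuted statistics are exchangeable. For finite $K$, the test then accepts with probability at least
$$\frac{K+1-\lceil\alpha K\rceil}{K+1}\ge\frac{1-\alpha}2 .$$
For $K=\infty$ it accepts with probability at least $1-\alpha$. Hence $\beta\ge e^{-Cn}$.

*Lower bound in the other cases.* Apply Proposition 3.5 with $\theta_0=1/(1+\kappa)$, $\eta=(1-\alpha)/5$ and $D=3\kappa\delta$. Scale the cluster by
$$s_n=\tfrac12T(m+n)^{-1/d}$$
and place it at the centre of $O$. Let $B$ be the concentric ball of radius $4Tn^{-1/d}$. No simplex used by the test can join the cluster to a point outside $B$.

Let $\mathcal E$ be the event that each site contains exactly one point of $X$ and that $B$ contains no other observation. Then
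$$\mathbb P(\mathcal E)\ge m(m-1)\cdots(m-N)\Big(\frac{c\zeta^d}n\Big)^{N+1}\Big(1-\frac Cn\Big)^{m+n}\ge c\,(c\zeta^d)^{N+1}.\tag{8}$$
For large $n$ this is at least $\exp(-2dN\log(1/\zeta))$. It suffices to show that the test accepts with probability at least $1/2$ given $\mathcal E$.

Condition on $\mathcal E$ and on the indices of the points in the sites. Call the other observations the *bulk*. They have their original joint law, conditioned on an event of probability at least $c$. So the convergence in probability given by Lemma 2.1 still applies to them.

Each of the four curves is the sum of a bulk part and a cluster part. If a sample of size $a$ has bulk $A'$ of size $a'=a-O(N)$, its bulk part is
$$\frac{a'}a\,c_{A'}\big(r(a'/a)^{1/d}\big).$$
Consequently, the bulk parts for $X,Y,X^*,Y^*$ are uniformly within $o_{\mathbb P}(1)$ of $\bar\chi_f,\bar\chi_g,\bar\chi_h,\bar\chi_h$. By (M1), the cluster part for $X$ is $o(1)$. Therefore $\Delta=\delta+o_{\mathbb P}(1)$.

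The labels given to the $N+1$ cluster points by the split are within $O(N/n)$ in total variation of independent labels [6]. So, with probability at least $1-2\eta-o(1)$, both resulting subsets of $\{1,\dots,N\}$ have $|e|\ge Dn$.

The sample that receives the mask has cluster part $o(1)$ at all radii. Let $a\le\kappa n$ be the size of the other sample. Its cluster part has modulus at least $3\delta-o(1)$ at the radius $r_0s_na^{1/d}\le T$. It follows that
$$\mathbb P(\Delta^*\le\Delta\mid\mathcal E)\le2\eta+o(1).$$
Markov's inequality applied to $1-p$ gives $\mathbb P(p<\alpha\mid\mathcal E)\le2/5+o(1)$. ∎

### 4.2 Arbitrary calibration

One might hope to keep the statistic and improve the threshold. A *calibration* is a measurable function $t=t(Z,\omega)$ of the unordered pooled sample and an independent random variable $\omega$. The corresponding test rejects when $\Delta>t$. We call it *valid* if it rejects with probability at most $\alpha$ whenever both samples have the same bounded density. The permutation test with $K=\infty$ is an example. Validity is required only on average over $Z$, and the calibration may be designed for the particular pair $f,g$.

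**Theorem 4.2.** *Under Assumption 1 there is $C$ such that, for large $n$, every valid calibration has type II error at least $e^{-Cv_n}$.*

*Proof.* In the linear case, use the same change of measure as before. Otherwise we construct a null density that forces $t$ to be large, and then compare the laws of the pooled sample.

*The null density.* Put $\eta=(1-\alpha)/10$. Fix $\lambda\ge1$ so large that $M=\lceil e^{3\lambda/2}\rceil$ satisfies
$$Me^{-2\lambda}\le\eta,\qquad(1-e^{-\lambda}/4)^M\le\eta .\tag{9}$$
Take a cluster from Proposition 3.5 with $\theta_0=1/3$, failure probability $1/2$, and a constant $D$ chosen below. Place $M$ copies, scaled by $s_n(30\kappa)^{-i}$ for $1\le i\le M$, in a ball $B\subset O$ of radius $Cn^{-1/d}$. Keep them more than $2Tn^{-1/d}$ away from each other and from the complement of $B$.

Let $f^\circ,g^\circ$ be the densities $f,g$ conditioned on the complement of $B$. Put $h^\circ=\theta f^\circ+(1-\theta)g^\circ$, where $\theta=m/(m+n)$. Define a bounded density $h_n$ by spreading mass $\lambda/n$ uniformly on each mask, mass $1/n$ uniformly on each other site, and the remaining mass according to $h^\circ$. Let $\mathbb P_0$ be the law under which both samples have density $h_n$.

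Write $w=|Z\cap B|$ and $V=Z\setminus B$. Consider the following conditions on $Z$.

1. Every mask is occupied, and no site contains more than $\frac18\log n$ points.
2. $w\le C_0N$.
3. At most $C_1n$ nonempty subsets of $V$ have $\rho\le Tn^{-1/d}$.

The sites have total mass $o(1)$. Their counts in $X$ and $Y$ are therefore within $o(1)$ in total variation of independent Poisson variables. By (9), condition 1 fails with probability at most $\eta+o(1)$. By Markov's inequality and (3), each of conditions 2 and 3 fails with probability at most $\eta$ for suitable $C_0,C_1$. Here $C_1$ does not depend on $D$, and we set $D=4C_1+2$.

Under condition 1, the bound in (M1) is $o(n)$. Under condition 3, the points of $V$ contribute at most $2C_1$ to $\Delta$, however they are divided between the samples.

*The threshold is often large.* In the Poisson approximation, each copy independently has probability at least $e^{-\lambda}/4$ of the following event: its mask meets $X$ but not $Y$, and the sites occupied by $Y$ satisfy $|e|\ge Dn$. By (9), this happens for some copy with probability at least $1-\eta-o(1)$.

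Consider the radius that corresponds to $r_0$ for this copy in $Y$. By the separation of scales, (M1) applies there to every other copy in both samples. It also applies to this copy in $X$. Under conditions 1 and 3 we obtain
$$\Delta\ge D-2C_1-o(1)>2C_1+1 .$$
Validity of the calibration now gives
$$\mathbb P_0\big(\text{conditions 1–3 hold and }t\ge2C_1+1\big)\ge1-\alpha-4\eta-o(1).\tag{10}$$

*Comparison of the bulk.* Given $w\le C_0N$, the set $V$ consists of $\nu=m+n-w$ independent points from $h^\circ$. Generate each point by first choosing the label $f^\circ$ or $g^\circ$, and let $I$ count the labels $f^\circ$. Conditioning on $I=m-w$ gives the pooled law of $m-w$ points from $f^\circ$ and $n$ points from $g^\circ$. Its density with respect to the law of $V$ is
$$\frac{\mathbb P(I=m-w\mid V)}{\mathbb P(I=m-w)}\ge\mathbb P(I=m-w\mid V).\tag{11}$$

Given $V$, the variable $I$ is a sum of independent Bernoulli variables. Its conditional variance is at least $cn$ with probability tending to one, because both densities are bounded above and below on $O\setminus B$. Its conditional mean is $\theta\nu+O_{\mathbb P}(\sqrt n)$, while $m-w-\theta\nu=O(\sqrt n)$.

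By the Berry–Esseen theorem, outside an event of probability $\eta+o(1)$, both $\mathbb P(I\le m-w\mid V)$ and $\mathbb P(I\ge m-w\mid V)$ are at least $c$. A sum of independent Bernoulli variables is unimodal [5]. Hence the right side of (11) is then at least $c/n$.

Let $\mathcal G$ be the event that this bound and the event in (10) both hold. It depends only on $(Z,\omega)$, and $\mathbb P_0(\mathcal G)\ge(1-\alpha)/3$ for large $n$.

*Change of measure.* Under the alternative $(f,g)$, restrict to the event $Y\cap B=\emptyset$. On $\mathcal G$, the density of the resulting measure for $Z$, relative to $\mathbb P_0$, is at least
$$\frac{\binom mw}{\binom{m+n}w}\,\prod_{x\in Z\cap B}\frac{f(x)}{h_n(x)}\cdot\Big(1-\frac Cn\Big)^{m+n}\cdot\frac cn\ \ge\ \frac cn\,(c\zeta^d)^{C_0N}\ \ge\ e^{-Cv_n}.$$
On $\mathcal G\cap\{Y\cap B=\emptyset\}$, all cluster points belong to $X$ and every mask is occupied. So $\Delta\le2C_1+o(1)\le t$, and the test accepts. ∎

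### 4.3 Trimmed curves

Exponential decay thus requires a different statistic. Discarding crowded blocks is enough.

**Corollary 4.3.** *Under Assumption 1, replace each normalized ECC by $\chi_r^L/a$ from (4), where $a$ is the size of that sample. For every fixed $L\ge L_0(f,g,T)$, the resulting permutation test has type II error at most $e^{-cn}$ for large $n$. This holds in every dimension and for both complexes.*

*Proof.* Repeat the proof of the upper bound in Theorem 4.1, using (5) in place of Lemma 2.1. ∎

## 5 Level of the two-sample test

The permutation test with $K=\infty$ has level $\alpha$ when $F=G$. This does not extend to the null hypothesis of Euler equivalence, even for translates.

**Theorem 5.1.** *Let $d\ge3$ and $m/n\to\kappa\in(1,\infty)$. Let $F$ be uniform on a cube of side $b$, and let $G$ be a translate of $F$ whose support is at positive distance from that of $F$. If $T/b$ is small enough in terms of $d$ and $\kappa$, the test rejects with probability tending to one. This holds for both complexes and every $K$.*

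*Proof.* By scaling, assume $b=1$. Consider $a$ independent points, of which a fraction $\theta$ are drawn from $F$ and the rest from $G$. For large $a$, no simplex used by the test meets both cubes.

Within one cube, the inner integral in (3) equals $\prod_{l=1}^d(1-ra^{-1/d}W_l(y))$. Here $W_l(y)\le2$ is the range of the $l$-th coordinates of $0,y_2,\dots,y_j$, taken along the edges of the cube. Put $b_j=\int_{D_j}\sum_lW_l(y)\,dy$, so that $0<b_j\le2dV_j$ for $j\ge2$. Summing over subsets gives, uniformly in $r\le T$ and $\theta$,
$$\mathbb Ec_A(r)=\bar\chi_{\theta f+(1-\theta)g}(r)-a^{-1/d}\Gamma_\theta(r)+O(a^{-2/d}),$$
where
$$\Gamma_\theta(r)=\sum_{j\ge2}\frac{(-1)^{j-1}}{j!}\,b_j\big(\theta^j+(1-\theta)^j\big)r^{d(j-1)+1}.$$

For uniform samples from a cube, and for either complex, [12, Theorem 3.4] states that $\sqrt{|A|}\,(c_A-\mathbb Ec_A)$ converges in distribution in $D[0,T]$ to a continuous Gaussian process. Applying it in each cube shows that the fluctuations of our curves are $O_{\mathbb P}(n^{-1/2})$ in the supremum norm.

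The proportions of $F$-points in $X^*$ and $Y^*$ are both $m/(m+n)+O_{\mathbb P}(n^{-1/2})$, and the limiting curve is Lipschitz in this proportion. Since $d\ge3$, all these errors are $o_{\mathbb P}(n^{-1/d})$. Also $\bar\chi_f=\bar\chi_g$ and $\Gamma_0=\Gamma_1$. With $\theta=\kappa/(1+\kappa)$, we conclude that, in probability,
$$n^{1/d}\Delta\to(1-\kappa^{-1/d})\|\Gamma_1\|,\qquad n^{1/d}\Delta^*\to(1-\kappa^{-1/d})\|\Gamma_\theta\| .$$
As $T\to0$, the terms with $j=2$ dominate, and
$$\|\Gamma_\theta\|/\|\Gamma_1\|\to\theta^2+(1-\theta)^2<1 .$$
For small $T$ it follows that $\mathbb Ep=\mathbb P(\Delta^*\ge\Delta)\to0$. ∎

## 6 Discussion

Under Assumption 1, the two-sample TopoTest has exponentially small type II error exactly when $d\le2$ for Alpha complexes, and exactly when $d=1$ for Rips complexes. In [1] the Rips complex is suggested for high-dimensional data on computational grounds. With that choice the error is $n^{-\Theta(\log\log n)}$, only slightly below every power of $n$. In all cases the permutation test attains the best order of $-\log\beta$ among valid calibrations of its statistic.

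The results are asymptotic and concern a fixed cut-off $T$. They do not conflict with the simulations in [1], since masked clusters are too rare to appear there. We have not determined the leading constants, and we make no claim about the one-sample test, whose threshold does not depend on the data.
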